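# Phase Retrieval by Riesz Bases of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of subspaces does phase retrieval exactly when every choice of orthonormal bases from it does, and this fails for Riesz bases. We ask how ill-conditioned the bases may be. For $M\ge CN$ subspaces of dimension $k$ in $\mathbb R^N$ or $\mathbb C^N$, and every $2\le k<N$, we determine up to an absolute factor how far the condition number can exceed $1$. For $k\le N/2$ the answer does not depend on $N$. The main construction shows that tolerating a given condition number has only an additive cost: $2N+O(1)$ real or $4N+O(1)$ complex subspaces of any fixed dimension suffice. In the real case we also find, with the sharp leading constant, the largest dimension for which linearly many subspaces suffice.

## 1. Introduction

The frame theoretic study of phase retrieval began with Balan, Casazza and Edidin [1], who showed that $2N-1$ vectors are necessary and generically sufficient in $\mathbb R^N$. Cahill, Casazza, Peterson and Woodland [5] replaced vectors by subspaces. Edidin [6] proved that $2N-1$ generic subspaces of any nontrivial dimensions suffice in $\mathbb R^N$. Wang and Xu [14] proved the same for $4N-4$ subspaces of $\mathbb C^N$, and showed that neither count can be lowered by more than $O(\log N)$.

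A basic classification links the two settings: subspaces do phase retrieval if and only if every union of orthonormal bases chosen from them does. It was proved over $\mathbb R$ in [5] and over $\mathbb C$ by Cahill, Casazza, Jasper and Woodland [4]. Tran and Huynh [13] recently gave a short proof. It is also shown in [4] that norm retrieving sequences can replace the orthonormal bases, while Riesz bases cannot. Phase retrieval by self-adjoint operators is an open condition [14, Theorem 2.3], so bases sufficiently close to orthonormal are harmless. Stability under errors in the data has been studied as well, for example in [11]. We know of no earlier work on how far from orthonormal the bases can be.

Let $K(N,k,M)$ be the supremum of those $\kappa$ for which there are $M$ subspaces of dimension $k$ such that *all* choices of bases with condition number at most $\kappa$ do phase retrieval. Put $\beta=1$ in the real case and $\beta=2$ in the complex case. Our main result, Theorem 6.1, gives

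$$
K(N,k,M)-1\ \asymp\ \frac{\sqrt{\min(k,N-k)\log (M/k)}}{k}+\Big(\frac Mk\Big)^{\frac1{\beta(k-1)}}-1
$$

for all $2\le k<N$ and $M\ge CN$, with absolute constants. Thus, with $CN$ real subspaces, planes can tolerate condition numbers of order $N$. Subspaces of half the dimension can tolerate $1+\Theta(N^{-1/2})$, and hyperplanes $1+\Theta(N^{-1})$.

The main step is Theorem 4.2, which reduces the problem to a space of small dimension at a cost of $2\beta$ subspaces per ambient dimension, whatever the condition number. It also gives a sharp threshold. For fixed $\kappa>1$ and $\lambda>2$, the largest $k$ for which $\lambda N$ real subspaces can tolerate $\kappa$ is

$$
\frac{\log N}{\log\frac{\kappa+\kappa^{-1}}2}+O(\log\log N).
$$

These results concern injectivity only. The families we construct are tightly clustered, and we make no claim about their stability under noise.

## 2. Frame Theory and Other Tools

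Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and $\beta=\dim_{\mathbb R}\mathbb F$. Families of subspaces are finite and their members are nonzero. We write $P_W$ for the orthogonal projection onto $W$, and $P_i=P_{W_i}$. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition 2.1.** A **frame** for a subspace $W$ is a finite spanning family $\{\varphi_j\}\subset W$. Its **frame operator** is $S=\sum_j\varphi_j\varphi_j^*$. Its **condition number** is $\sqrt{B/A}$, where $A$ and $B$ are the least and greatest eigenvalues of $S$ on $W$. A linearly independent frame is a **Riesz basis**, and then $A,B$ are its optimal Riesz bounds.

Vectors $\{\varphi_j\}$ do **phase retrieval** if the numbers $|\langle x,\varphi_j\rangle|$ determine each $x\in\mathbb F^N$ up to a unimodular scalar. Subspaces $\{W_i\}$ do phase retrieval if the numbers $\|P_ix\|$ do so.

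**Lemma 2.2** ([4, Lemma 3.10]). *If $x,y\in W$ and $\|x\|=\|y\|$, then $W$ has an orthonormal basis $\{\psi_j\}$ with $|\langle x,\psi_j\rangle|=|\langle y,\psi_j\rangle|$ for all $j$.*

**Theorem 2.3** ([5], [4, Theorem 3.11]). *Subspaces $\{W_i\}$ do phase retrieval if and only if, for every choice of orthonormal bases of the $W_i$, the union of these bases does phase retrieval.*

**Theorem 2.4** ([14, Section 5]). *If $M$ subspaces do phase retrieval in $\mathbb F^N$, $N\ge2$, then $M\ge 2\beta N-C\log N$.*

A Gaussian vector in a subspace of $\mathbb F^N$ is a standard Gaussian vector of the underlying real Euclidean space. We write $g$ for a real standard normal variable and $\chi_r$ for the norm of a Gaussian vector in $\mathbb R^r$. For $s\ge 0$ we have the standard bounds

$$
\mathbb P(|g|>s)\le e^{-s^2/2},\qquad \mathbb P(\chi_r>\sqrt r+s)\le e^{-s^2/2},\qquad \mathbb P(\chi_r\le \sqrt r/10)\le 6^{-r}. \tag{2.1}
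$$

Also $\mathbb P(g\ge\sqrt s)\ge e^{-Cs}$ for $s\ge1$.

**Theorem 2.5** (Royen [12]). *The standard Gaussian measure of a finite intersection of closed, origin symmetric convex sets is at least the product of their measures.*

For $0<\delta\le1$, comparison of volumes gives a $\delta$-net of the unit sphere of $\mathbb R^r$ with at most $(1+2/\delta)^r$ points. Comparing with a shell of thickness $\delta$ instead gives a $\delta$-net of the unit sphere of $\mathbb R^{m+1}$, $m\ge1$, of size at most

$$
2(m+1)(1+2/\delta)^m\le(12/\delta)^m. \tag{2.2}
$$

We also need a standard form of the $\varepsilon$-net theorem.

**Lemma 2.6.** *Let $\nu$ be a Borel probability measure on a Euclidean space, and let $f(\omega,z)$ be a real polynomial of degree at most $4$ in $z\in\mathbb R^r$. For $0<p\le 1$, some set of at most $Crp^{-1}\log(2/p)$ points in the support of $\nu$ meets every set $\{\omega:f(\omega,z)>0\}$ of measure at least $p$.*

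*Proof.* By Warren's bound [15], these sets cut out at most $(Cn/r)^r$ subsets of any $n\ge r$ points. So their VC dimension is at most $Cr$, and the $\varepsilon$-net theorem [8, 3] applies. ∎

## 3. Phase Retrieval by Riesz Bases

This section classifies the families for which Theorem 2.3 extends to bases of a given condition number.

**Definition 3.1.** Let $\kappa\ge1$. Subspaces $\{W_i\}$ of $\mathbb F^N$ are **$\kappa$-tolerant** if, whenever $\Phi_i$ is a Riesz basis for $W_i$ with condition number at most $\kappa$, the union of the $\Phi_i$ does phase retrieval. The least size of a $\kappa$-tolerant family of $k$-dimensional subspaces is denoted by $\mu(N,k,\kappa)$.

Tolerance is preserved by adding subspaces and by decreasing $\kappa$. By Theorem 2.3, $1$-tolerance is phase retrieval. The following notation is fixed for the rest of the paper:

$$
\tau=\frac{\kappa-\kappa^{-1}}2,\qquad \Lambda=\frac{\kappa+\kappa^{-1}}2=\sqrt{1+\tau^2},\qquad m=\beta(k-1).
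$$

Note that $\tau\le\kappa-1\le2\tau$, and that $k/2\le m\le 2k$ when $k\ge2$.

As in [2], we represent a pair of signals by the operator $xx^*-yy^*$. It vanishes exactly when $x$ and $y$ agree up to a unimodular scalar. Write

$$
u\odot v=uv^*+vu^*,\qquad \|u\wedge v\|^2=\|u\|^2\|v\|^2-|\langle u,v\rangle|^2 .
$$

Let $\mathcal X$ be the set of operators $xx^*-yy^*$, which is also the set of operators $u\odot v$. It consists of the self-adjoint operators with at most one positive eigenvalue $\lambda_+$ and at most one negative eigenvalue $-\lambda_-$, counted with multiplicity. An absent eigenvalue is recorded as $\lambda_\pm=0$. The set $\mathcal X$ is closed, and it is preserved by $H\mapsto LHL^*$.

**Definition 3.2.** An operator $H\in\mathcal X$ is **$\kappa$-unbalanced** if
$$\max(\lambda_+,\lambda_-)>\kappa^2\min(\lambda_+,\lambda_-),$$
or equivalently $|\operatorname{tr}H|>2\tau\sqrt{\lambda_+\lambda_-}$. A linear map $L$ **detects** $H$ if $LHL^*$ is $\kappa$-unbalanced.

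Being unbalanced is an open condition, invariant under nonzero real multiples. Operators of rank one are unbalanced, and $0$ is not. For $H=u\odot v$ we have

$$
\operatorname{tr}H=2\operatorname{Re}\langle u,v\rangle,\qquad \operatorname{tr}H^2=2\|u\|^2\|v\|^2+2\operatorname{Re}\big(\langle u,v\rangle^2\big). \tag{3.1}
$$

Hence $\lambda_+\lambda_-=\|u\wedge v\|^2$, and $L$ detects $u\odot v$ if and only if

$$
|\operatorname{Re}\langle Lu,Lv\rangle|>\tau\|Lu\wedge Lv\|. \tag{3.2}
$$

Over $\mathbb R$, this says that $Lu$ and $Lv$ are nonzero and span lines at an angle less than $2\arctan(1/\kappa)$. This is the angle in Wielandt's inequality [9]. For $\kappa=1$, the next theorem reduces to the criteria of [6, 14].

**Theorem 3.3.** *For subspaces $\{W_i\}_{i=1}^M$ of $\mathbb F^N$, the following are equivalent:*

1. *The family is $\kappa$-tolerant.*
2. *Every nonzero $H\in\mathcal X$ is detected by some $P_i$.*
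3. *Every union of frames for the $W_i$, each with condition number at most $\kappa$, does phase retrieval.*

*Proof.* (1) ⇒ (2). Suppose that no $P_i$ detects $H=xx^*-yy^*\neq0$. We define positive operators $S_i$ on $W_i$. If $P_iHP_i=0$, let $S_i$ be the identity. Otherwise $P_iHP_i=\lambda_+aa^*-\lambda_-bb^*$, where $a,b\in W_i$ are orthonormal and $\kappa^{-2}\le\lambda_+/\lambda_-\le\kappa^2$. In that case let $S_i$ multiply $a$ by $\lambda_-$ and $W_i\cap a^\perp$ by $\lambda_+$.

In both cases $\operatorname{tr}(S_iP_iHP_i)=0$, that is, $\|S_i^{1/2}P_ix\|=\|S_i^{1/2}P_iy\|$. Apply Lemma 2.2 to these two vectors to get an orthonormal basis $\{\psi_{ij}\}_j$. The basis $\{S_i^{1/2}\psi_{ij}\}_j$ has condition number at most $\kappa$ and does not distinguish $x$ from $y$. So (1) fails.

(2) ⇒ (3). Suppose that such frames, with frame operators $S_i$, do not distinguish $x$ from $y$. Put $H=xx^*-yy^*$, so that $\operatorname{tr}(S_iP_iHP_i)=0$. Writing $P_iHP_i=\lambda_+aa^*-\lambda_-bb^*$ with unit vectors $a,b\in W_i$, we get
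$$\lambda_+\langle S_ia,a\rangle=\lambda_-\langle S_ib,b\rangle.$$
Thus no $P_i$ detects $H$, and so $H=0$.

(3) ⇒ (1) is immediate. ∎

**Example 3.4.** The family in [4, Example 3.12] consists of $W_1=\operatorname{span}\{e_1,e_2\}\subset\mathbb R^3$ and the lines through
$$e_2,\quad e_3,\quad e_2+e_3,\quad e_1+e_2,\quad e_1+e_3.$$
Only the first three of these vectors form a dependent triple. So, up to a scalar, the only nonzero operator in $\mathcal X$ missed by all five lines is $e_1\odot(e_1-e_2-e_3)$. By (3.2), $P_1$ detects it exactly when $\tau<1$. The family is therefore $\kappa$-tolerant exactly when $\kappa<1+\sqrt2$.

The next two lemmas will be used to test detection.

**Lemma 3.5.** *Let $0\ne H\in\mathcal X$ act on a space of dimension at least $2$. There are orthonormal vectors $a,b$ such that, with $u=(a+b)/\sqrt2$ and $v=(a-b)/\sqrt2$, a projection $P$ detects $H$ whenever*
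$$\operatorname{Re}\langle Pu,Pv\rangle>\tau\|Pu\wedge Pv\|.$$
*This inequality is equivalent to $\|Pa\|^2-\|Pb\|^2>2\tau\|Pa\wedge Pb\|$.*

*Proof.* After multiplication by a nonzero real number, $H=aa^*-\lambda bb^*$ with $a,b$ orthonormal and $0\le\lambda\le1$. Thus $H\succeq aa^*-bb^*=u\odot v$. Both inequalities say that $P(u\odot v)P$ satisfies $\lambda_+>\kappa^2\lambda_-$. This passes to $PHP$, since $\lambda_+$ is increasing and $\lambda_-$ is decreasing in the operator order. ∎

**Lemma 3.6.** *Let $P$ project $\mathbb F^N$ onto a subspace $W$ of dimension $2\le k<N$, and let $u$ be a unit vector with $Pu\ne0$. If $v$ is Gaussian in $u^\perp$, then almost surely*
$$
\frac{\operatorname{Re}\langle Pu,Pv\rangle}{\|Pu\wedge Pv\|}=\|(I-P)u\|\,\frac g{\chi_m},
$$
*where $g$ is a standard normal, real linear functional of $v$, and $\chi_m=\|P_{W\cap u^\perp}v\|$ is independent of $g$.*

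*Proof.* The denominator equals $\|Pu\|\,\|P_{W\cap u^\perp}v\|$, and $W\cap u^\perp$ has real dimension $m$. The numerator equals $\operatorname{Re}\langle w,v\rangle$, where $w=Pu-\|Pu\|^2u\in u^\perp$. This vector is orthogonal to $W\cap u^\perp$ and has norm $\|Pu\|\,\|(I-P)u\|$. ∎

## 4. Subspaces which allow ill-conditioned bases

We now construct tolerant families. We first show that the ambient dimension contributes only an additive term to their size, and then we treat spaces of small dimension.

**Definition 4.1.** Unit vectors $\xi_1,\dots,\xi_\ell\in\mathbb F^k$ form a **$\sigma$-cover** if every $\eta\neq0$ satisfies $|\langle\eta,\xi_s\rangle|>\sigma\|\eta\wedge\xi_s\|$ for some $s$. The least size of a $\sigma$-cover is denoted by $\ell(k,\sigma)$.

**Theorem 4.2.** *For $2\le k<n\le N$ and $\kappa\ge1$,*
$$
\mu(N,k,\kappa)\le 2\beta(N-k)+\beta\,\ell(k,\beta\tau)+\mu(n,k,\kappa).
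$$

Here is the idea in the real case. We give a $k$-dimensional subspace $E$ degree $0$ and give the remaining coordinates degrees $1,\dots,N-k$. The $t$-th measurement magnifies the coordinate of degree $a$ by $R^{ta}$ and sends it in the direction $\xi_{t-a}\in E$. The dominant degree of a signal varies with $t$ in a way we cannot control. Nevertheless, the difference between $t$ and the dominant degree must pass through every index of the cover. So one copy of the cover serves all coordinates at once.

Selecting dominant terms by scaling is the classical Newton polygon device, and arguments by antidiagonals appear in phase retrieval in [10]. The additional ingredient here is the moving index $t-a$.

*Proof.* Write $\mathbb F^N=E\oplus E^\perp$ with $\dim E=k$. Let $f_1,\dots,f_r$ be an orthonormal basis of $E^\perp$, where $r=N-k$. Let $\xi_1,\dots,\xi_\ell$ be a $\beta\tau$-cover in $E$ of least size, and put $\xi_s=\xi_\ell$ for every other integer $s$. By compactness of the sphere, it is also a $\beta\tau'$-cover, where $\tau'$ corresponds to some $\kappa'>\kappa$.

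Choose scalars $\omega_{a,j}$ for $1\le a\le r$ and $1\le j\le\beta$ as follows. Put $\omega_{a,1}=1$. In the complex case put $\omega_{a,2}=e^{i\alpha_a}$, with distinct $\alpha_a\in[\pi/3,2\pi/3]$. For $0\ne z\in\mathbb F$ we then have

$$
\max_j|\operatorname{Re}(z\overline{\omega_{a,j}})|\ge\frac{|z|}\beta,\qquad
\max_j|\operatorname{Re}(z\,\omega_{a,j}\overline{\omega_{b,j}})|>0\quad(a\ne b). \tag{4.1}
$$

Over $\mathbb C$, the first inequality holds because the kernels of the two real functionals meet at an angle of at least $\pi/3$. The second holds because $\omega_{a,2}\overline{\omega_{b,2}}$ is not real.

For $R>1$ and integers $1\le t\le 2r+\ell$, define $D:\mathbb F^N\to\mathbb F^N$ and $A_{t,j}:\mathbb F^N\to E$ to be the identity on $E$ and to satisfy
$$
Df_a=R^af_a,\qquad A_{t,j}f_a=\omega_{a,j}\,\xi_{t-a}.
$$
Finally, put $\mathcal X_0=\{H\in\mathcal X: H\ne0,\ P_EHP_E=0\}$.

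*Claim:* If $R$ is large enough, every $H\in\mathcal X_0$ is detected, with parameter $\kappa'$, by one of the maps $A_{t,j}D^t$.

*Proof of claim:* Suppose not. Then there are undetected operators $H=H(R)\in\mathcal X_0$ along a sequence $R\to\infty$. We pass to subsequences freely.

**Step 1: Dominant terms.** Give $E$ degree $0$ and $f_a$ degree $a$. Write $H=\sum_{q=1}^{2r}H_q$, where $H_q$ consists of the matrix blocks whose row and column degrees add up to $q$. Then $D^tHD^t=\sum_qR^{tq}H_q$.

For $1\le s\le\ell$, choose $q(s)$ to maximize
$$\|H_q\|R^{sq+q^2/2},$$
and put $t(s)=s+q(s)\le 2r+\ell$. We may assume that these integers do not depend on $R$. Maximality gives

$$
\frac{R^{t(s)q}\|H_q\|}{R^{t(s)q(s)}\|H_{q(s)}\|}\le R^{-(q-q(s))^2/2}\qquad\text{for all }q.
$$

So we may assume that

$$
G_s(R):=\frac{D^{t(s)}HD^{t(s)}}{\|D^{t(s)}HD^{t(s)}\|}\longrightarrow G_s,
$$

where $G_s\in\mathcal X$ is nonzero and homogeneous of degree $q(s)$. Since detection is an open condition,

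$$
A_{t(s),j}\text{ does not detect }G_s\text{, for any }s,j. \tag{4.2}
$$

Comparing the maximizing properties of $q(s)$ and $q(\ell)$ gives $(\ell-s)(q(\ell)-q(s))\ge0$. In particular, $t(s)\le t(\ell)$ for all $s$.

**Step 2: The operator $G_\ell$.** Put $q=q(\ell)$. A homogeneous self-adjoint operator of degree $q$ is a sum of terms of the forms

$$
\eta\odot f_q\ \ (\eta\in E),\qquad (zf_a)\odot f_b\ \ (a<b,\ a+b=q),\qquad h f_{q/2}f_{q/2}^*\ \ (h\in\mathbb R),
$$

whenever the indices exist. These terms act on mutually orthogonal subspaces. Nonzero terms of the first two kinds have rank $2$, and there is at most one term of the third kind. Since $G_\ell$ has rank at most $2$, it consists of a single term.

If $a+b=q$ with $a,b\ge1$, then $t(\ell)-a=\ell+b$ and $t(\ell)-b=\ell+a$. So $A_{t(\ell),j}$ maps both $f_a$ and $f_b$ to multiples of $\xi_\ell$. It therefore takes a term of the second kind to
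$$2\operatorname{Re}(z\,\omega_{a,j}\overline{\omega_{b,j}})\,\xi_\ell\xi_\ell^*,$$
and a term of the third kind to $h\,\xi_\ell\xi_\ell^*$. By (4.1), the image of a nonzero such term has rank one for some $j$, which (4.2) excludes. Hence
$$G_\ell=\eta\odot f_q\qquad\text{for some }0\ne\eta\in E.$$

**Step 3: Every $G_s$ involves the same $\eta$.** We can write $G_\ell(R)=u\odot v$ with

$$
v\perp E,\qquad \|v\|=1,\qquad \langle u,v\rangle\in\mathbb R .
$$

To see this, start from any representation and note that $P_Eu\odot P_Ev=0$. If $P_Eu=0$, interchange $u$ and $v$. Otherwise (3.1) shows that $P_Ev=zP_Eu$ with $\operatorname{Re}z=0$, and we replace $v$ by $v-zu$. Now rescale $u$ and $v$ by reciprocal real factors, and add a purely imaginary multiple of $v$ to $u$ if necessary. None of these operations changes $u\odot v$.

By (3.1), $2\|u\|^2\le\operatorname{tr}G_\ell(R)^2$. So we may assume that $u\to u_\infty$ and $v\to v_\infty$, with
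$$u_\infty\odot v_\infty=\eta\odot f_q.$$
Multiplying on the left by $P_E$ gives $(P_Eu_\infty)v_\infty^*=\eta f_q^*$. Compressing to $E^\perp$ gives $(P_{E^\perp}u_\infty)\odot v_\infty=0$. The inner product of the last two vectors is real, so (3.1) yields $P_{E^\perp}u_\infty=0$. Thus $u_\infty$ is a nonzero multiple of $\eta$.

Fix $s$ and put $\Delta=D^{t(s)-t(\ell)}$. This is a contraction which is the identity on $E$, so $\Delta u\to u_\infty$. We may assume that $\Delta v/\|\Delta v\|$ tends to a unit vector $w\perp E$. Now $G_s(R)$ is a positive multiple of $\Delta u\odot\Delta v$, and $u_\infty\odot w\ne0$. Therefore $G_s$ is a positive multiple of $u_\infty\odot w$. By homogeneity, $q(s)\le r$ and

$$
G_s=(z_s\eta)\odot f_{q(s)}\qquad\text{for some }z_s\ne0 .
$$

**Step 4: The cover.** Choose $s$ with $|\langle\eta,\xi_s\rangle|>\beta\tau'\|\eta\wedge\xi_s\|$. Since $t(s)-q(s)=s$,
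$$
A_{t(s),j}\,G_s\,A_{t(s),j}^*=(z_s\eta)\odot(\omega_{q(s),j}\,\xi_s).
$$
By (4.1) and (3.2), this is $\kappa'$-unbalanced for some $j$. This contradicts (4.2) and proves the claim.

It remains to replace our maps by orthogonal projections. Fix $R$ as in the claim and put $J=P_E+\varepsilon P_{E^\perp}$ with $\varepsilon>0$. The map $H\mapsto JHJ$ preserves $\mathcal X_0$. So the maps $L_{t,j}=A_{t,j}D^tJ$ also detect all of $\mathcal X_0$ with parameter $\kappa'$.

Let $W_{t,j}=(\ker L_{t,j})^\perp$, which has dimension $k$. Then $L_{t,j}=TP_{W_{t,j}}$ with $T:W_{t,j}\to E$ invertible. As $\varepsilon\to0$ we have $L_{t,j}\to P_E$, so the singular values of $T$ tend to $1$. For $G\in\mathcal X$ acting on $W_{t,j}$, the variational description of eigenvalues gives

$$
\sigma_{\min}(T)^2\lambda_\pm(G)\le\lambda_\pm(TGT^*)\le\sigma_{\max}(T)^2\lambda_\pm(G).
$$

Hence, for small $\varepsilon$, the $\beta(2r+\ell)$ projections onto the $W_{t,j}$ detect all of $\mathcal X_0$ with parameter $\kappa$.

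Finally, choose an $n$-dimensional subspace $F\supset E$, and add $\mu(n,k,\kappa)$ subspaces which are $\kappa$-tolerant in $F$. If $P_EHP_E\ne0$, then $P_FHP_F\neq0$, and one of the added subspaces detects $H$. Theorem 3.3 completes the proof. ∎

We next estimate the last two terms in Theorem 4.2. For large $\kappa$ we take $n=k+1$.

**Lemma 4.3.** *There is an absolute constant $C_1>1$ such that, for $k\ge2$ and $\tau\ge1$, both $\ell(k,2\tau)$ and $\mu(k+1,k,\kappa)$ are at most $(C_1\tau)^m$.*

*Proof.* Put $\delta=1/(8\tau)$. Every unit vector of $\mathbb F^k$ has a unimodular multiple in $\mathbb F^{k-1}\times\mathbb R=\mathbb R^{m+1}$. So (2.2) gives a set $\mathcal N$ of at most $(12/\delta)^m$ unit vectors which is a $\delta$-net up to unimodular scalars. For a unit vector $\eta$, the corresponding $\xi\in\mathcal N$ satisfies $|\langle\eta,\xi\rangle|\ge7/8$ and $\|\eta\wedge\xi\|\le\delta$. Thus $\mathcal N$ is a $2\tau$-cover.

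Take a $\frac14$-net of the unit sphere of $\mathbb F^{k+1}$ of size at most $9^{\beta(k+1)}\le9^{3m}$. For each of its points $w$, place an isometric copy of $\mathcal N$ in $w^\perp$. We show that the hyperplanes $\varphi^\perp$, with $\varphi$ ranging over all these copies, are $\kappa$-tolerant.

Given a nonzero $H\in\mathcal X$, let $a,b$ be as in Lemma 3.5. Choose $w$ with $\|w-a\|\le1/4$, and a unit vector $z\in\operatorname{span}\{a,b\}\cap w^\perp$. Then $|\langle z,a\rangle|\le1/4$, so $|\langle z,b\rangle|\ge7/8$. Some $\varphi$ is within $\delta\le 1/8$ of a unimodular multiple of $z$. For $P=P_{\varphi^\perp}$ we obtain

$$
\|Pa\|^2-\|Pb\|^2=|\langle\varphi,b\rangle|^2-|\langle\varphi,a\rangle|^2\ge\frac9{16}-\frac9{64}>\frac14,
$$
$$
\|Pa\wedge Pb\|^2=1-|\langle\varphi,a\rangle|^2-|\langle\varphi,b\rangle|^2=\operatorname{dist}(\varphi,\operatorname{span}\{a,b\})^2\le\delta^2 .
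$$

Since $2\tau\delta=1/4$, the projection $P$ detects $H$. ∎

For smaller $\kappa$ we use random subspaces.

**Lemma 4.4.** *Let $2\le k<n$, and let $g$, $\chi_m$, $X=\chi_{\beta(n-k)}$ and $Y=\chi_{\beta k}$ be independent. If*
$$
\mathbb P\Big(\frac{X}{\sqrt{X^2+Y^2}}\,g>\tau\chi_m\Big)\ge p>0,
$$
*then $\mu(n,k,\kappa)\le Cnp^{-1}\log(2/p)$.*

*Proof.* Fix a nonzero $H\in\mathcal X$, and let $P$ be a uniformly random projection of rank $k$. By invariance, the probability of the inequality in Lemma 3.5 is unchanged if we fix $P$, take $u$ uniform on the sphere, and take $v$ Gaussian in $u^\perp$. Then $\|(I-P)u\|$ is distributed as $X/\sqrt{X^2+Y^2}$. By Lemma 3.6, the random projection detects $H$ with probability at least $p$.

After squaring, condition (3.2) for projections is a polynomial inequality of degree $4$ in $(u,v)\in\mathbb R^{2\beta n}$. Now apply Lemma 2.6 and Theorem 3.3. ∎

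For $2\le k<N$ and $x\ge1$, put

$$
d=\min(k,N-k),\qquad \rho(x)=\frac{\sqrt{d\log x}}k+x^{1/m}-1 .
$$

**Proposition 4.5.** *There are absolute constants $c,C$ such that, for $2\le k<N$ and $x\ge C$, some $\kappa$ satisfies*
$$\tau\ge c\rho(x)\qquad\text{and}\qquad\mu(N,k,\kappa)\le2\beta N+3kx.$$

*Proof.* By Theorem 4.2, it suffices to find $\tau\ge c\rho(x)$ and $k<n\le N$ such that $\ell(k,2\tau)$ and $\mu(n,k,\kappa)$ are at most $kx$.

**Case 1:** $x\ge C_1^m$.

Take $n=k+1$ and $\tau=x^{1/m}/C_1$, and use Lemma 4.3. This suffices because
$$\rho(x)\le\sqrt{2\log x/m}+x^{1/m}\le3x^{1/m}.$$

**Case 2:** $x<C_1^m$.

Take $n=k+d$. For an integer $1\le s\le k$, to be chosen below, put
$$\tau=\frac{\sqrt{s(d+s)}}{64k}.$$
In Lemma 4.4, consider the independent events

$$
g\ge\sqrt s,\qquad X^2\ge\max(s,d/100),\qquad Y^2\le4k,\qquad \chi_m^2\le4k .
$$

The first has probability at least $e^{-Cs}$. So does the second: use a single coordinate if $s\ge d/100$, and (2.1) otherwise. The last two each have probability at least $1/2$, by Markov's inequality. On their intersection,
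$$
\frac{X^2}{X^2+Y^2}\cdot\frac{g^2}{\chi_m^2}\ge\frac{d+s}{1000k}\cdot\frac s{4k}>\tau^2 .
$$
Hence $\mu(n,k,\kappa)\le ke^{Cs}$.

For the cover, divide the $k$ coordinates into $\lceil k/s\rceil\le2k/s$ groups of size at most $s$. Take a $1$-net of the unit sphere of each corresponding coordinate subspace. This gives at most $k9^s$ vectors. A unit vector $\eta$ has norm at least $\sqrt{s/(2k)}$ on some group. So one of these vectors satisfies
$$|\langle\eta,\xi\rangle|\ge\tfrac12\sqrt{s/(2k)}>2\tau\ge2\tau\|\eta\wedge\xi\|.$$

Both quantities are therefore at most $ke^{C_2s}$, for an absolute constant $C_2\ge2\log C_1$. For $x\ge e^{C_2}$, take $s=\lfloor(\log x)/C_2\rfloor$. Then $1\le s\le k$ and $e^{C_2s}\le x$. Since $(\log x)/m<\log C_1$, we also have
$$
\rho(x)\le C\,\frac{\sqrt{d\log x}+\log x}{k}\le C\tau .
$$
This completes the proof. ∎

## 5. Subspaces which fail to be tolerant

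We turn to obstructions. The first applies to subspaces of mixed dimensions.

**Proposition 5.1.** *If $\{W_i\}$ is $\kappa$-tolerant, then for every $u\ne0$,*
$$
\sum_{i:\,P_iu\ne0}\Lambda^{-\beta(\dim W_i-1)}\ge1 .
$$
*In particular, $\mu(N,k,\kappa)\ge\Lambda^m$.*

*Proof.* Let $v$ be Gaussian in $\mathbb F^N$. Almost surely $u\odot v\neq0$, so it is detected by some $P_i$, necessarily with $P_iu\ne0$. Put $m_i=\beta(\dim W_i-1)$. By (3.2), each such $P_i$ detects $u\odot v$ with probability
$$
\mathbb P(|g|>\tau\chi_{m_i})\le\mathbb E\,e^{-\tau^2\chi_{m_i}^2/2}=(1+\tau^2)^{-m_i/2},
$$
where $g$ and $\chi_{m_i}$ are independent and $\chi_0=0$. These probabilities must add up to at least $1$. ∎

So a family which allows all Riesz bases must contain lines. Over $\mathbb R$ we can say exactly which sets of lines occur.

**Corollary 5.2.** *For a finite set $\mathcal L$ of lines in $\mathbb R^N$, $N\ge2$, the following are equivalent:*

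1. *$\mathcal L$ is the set of one-dimensional members of a family which is $\kappa$-tolerant for every $\kappa$.*
2. *$\mathcal L$ spans $\mathbb R^N$, and whenever it is divided into two nonempty parts, their spans have nonzero intersection.*

*In particular, the least number of lines in such a family is $N+1$.*

*Proof.* (1) ⇒ (2). A nonzero $u$ orthogonal to $\mathcal L$ would contradict Proposition 5.1 for large $\kappa$, so $\mathcal L$ spans. Suppose the spans $V_1,V_2$ of two nonempty parts meet only in $0$. Then $V_1^\perp+V_2^\perp=\mathbb R^N$. Choose generic $u\in V_1^\perp$ and $v\in V_2^\perp$. No line detects $u\odot v$. If $\dim W_i\ge2$, then $P_iV_1^\perp+P_iV_2^\perp=W_i$, so either one of $P_iu,P_iv$ vanishes or the two are independent. By (3.2), $u\odot v$ is undetected for large $\kappa$.

(2) ⇒ (1). For each partition of $\mathcal L$ into two non-spanning parts, choose $w\ne0$ in both spans. Add the planes $\operatorname{span}\{w,\psi_j\}$, where $\{\psi_j\}$ is a frame of nonzero vectors doing phase retrieval in $w^\perp$.

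Suppose no line detects $u\odot v\ne0$. The lines orthogonal to $u$ and the remaining lines, which are orthogonal to $v$, form such a partition. For the corresponding $w$ we have $u,v\in w^\perp$, and some $\psi_j$ is orthogonal to neither. The projections of $u$ and $v$ onto $\operatorname{span}\{w,\psi_j\}$ are then nonzero and parallel. So this plane detects $u\odot v$ for every $\kappa$.

Finally, $N$ lines cannot satisfy (2), while the lines through $e_1,\dots,e_N,\sum_ie_i$ do. ∎

Proposition 5.1 is not sharp when $\kappa$ is near $1$. To improve it we use Gaussian correlation in place of a union bound, as in Gluskin's method for discrepancy [7].

**Theorem 5.3.** *Let $2\le k<N$ and $M\ge2k$. If $M$ subspaces of dimension $k$ in $\mathbb F^N$ are $\kappa$-tolerant, then $\tau\le C\rho(M/k)$.*

*Proof.* Put $h=\log(M/k)\ge\log2$.

**Case 1:** $h\ge k/100$.

Since $k^{1/m}\le2$ and $h/m\ge1/200$, Proposition 5.1 gives
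$$\tau\le M^{1/m}\le2e^{h/m}\le C(e^{h/m}-1).$$

**Case 2:** $h<k/100$.

Put $p=k/(400M)$ and $s=\sqrt{2\log(1/p)}\le C\sqrt h$. By Theorem 2.5, any $M$ closed symmetric convex events, each of Gaussian probability at least $1-p$, occur together with probability at least

$$
(1-p)^M\ge e^{-k/200}. \tag{5.1}
$$

We first find a unit vector $u$ with

$$
\|(I-P_i)u\|\le C\sqrt{(d+h)/k}\qquad\text{for all }i. \tag{5.2}
$$

If $d=k$, any unit vector works. Otherwise $d=N-k$. Let $z$ be Gaussian in $\mathbb F^N$. By (2.1) and (5.1), the inequalities $\|(I-P_i)z\|\le\sqrt{\beta d}+s$ all hold with probability at least $e^{-k/200}$. This exceeds $6^{-\beta N}$, so some such $z$ also has $\|z\|>\sqrt N/10$. Take $u=z/\|z\|$.

Now let $v$ be Gaussian in $u^\perp$. For each $i$ with $P_iu\ne0$, let $g_i$ and $\chi^{(i)}$ be the variables of Lemma 3.6. By (5.1), the inequalities $|g_i|\le s$ all hold with probability at least $e^{-k/200}$. The probability that some $\chi^{(i)}\le\sqrt m/10$ is at most
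$$M6^{-m}\le ke^{k/100}6^{-k/2}<e^{-k/200}.$$
So some $v\ne0$ has $|g_i|\le s$ and $\chi^{(i)}>\sqrt m/10$ for all these $i$.

The operator $u\odot v$ is nonzero, so one of these projections detects it. By (3.2), (5.2) and Lemma 3.6,
$$
\tau\le C\sqrt{\frac{d+h}k}\sqrt{\frac hk}\le C\,\frac{\sqrt{dh}+h}k .
$$
Since $h/k\le2(e^{h/m}-1)$, the theorem follows. ∎

## 6. The optimal tolerance

We now combine the constructions with the obstructions. Recall that
$$K(N,k,M)=\sup\{\kappa:\mu(N,k,\kappa)\le M\}.$$

**Theorem 6.1.** *There are absolute constants $c,C,C_0>0$ such that, over $\mathbb R$ or $\mathbb C$, for all $2\le k<N$ and $M\ge2\beta N+C_0k$,*
$$
c\,\rho\Big(\frac{M-2\beta N}k\Big)\le K(N,k,M)-1\le C\rho\Big(\frac Mk\Big).
$$
*If also $M\ge4\beta N$, then, up to absolute factors,*
$$
K(N,k,M)-1\asymp\frac{\sqrt{\min(k,N-k)\log(M/k)}}k+\Big(\frac Mk\Big)^{\frac1{\beta(k-1)}}-1 .
$$

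*Proof.* The upper bound follows from Theorem 5.3 and $\kappa-1\le2\tau$.

For $x\ge2$ we have $\log 2x\le2\log x$ and
$$
(2x)^{1/m}-1=2^{1/m}(x^{1/m}-1)+(2^{1/m}-1)\le3(x^{1/m}-1).
$$
Hence $\rho(2x)\le3\rho(x)$. Apply Proposition 4.5 with $x=(M-2\beta N)/(4k)$, which is permitted if $C_0$ is large. It gives
$$K(N,k,M)-1\ge c\rho(x)\ge c\rho(4x)/9.$$
If $M\ge4\beta N$, then $M-2\beta N\ge M/2$, and one more use of the doubling inequality proves the last statement. ∎

Equivalently, we may fix the condition number and count subspaces.

**Theorem 6.2.** *For all $2\le k<N$ and $\kappa\ge1$,*
$$
\max\big\{2\beta N-C\log N,\ \Lambda^{\beta(k-1)}\big\}\le\mu(N,k,\kappa)\le2\beta N+(C\kappa)^{\beta(k-1)} .
$$
*If $\mathbb F=\mathbb R$ and $N\ge4k^2$, then moreover*
$$
\mu(N,k,\kappa)\le2N+Ck^4\Lambda^{k-1}\log(2\Lambda).
$$

*Proof.* The lower bounds follow from Theorems 2.3 and 2.4 and Proposition 5.1. For the first upper bound, apply Theorem 4.2 and Lemma 4.3 with $\max(\tau,1)\le\kappa$ in place of $\tau$.

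Now let $\mathbb F=\mathbb R$, so that $m=k-1$. For $\sigma\ge0$, the probability $\mathbb P(g>\sigma\chi_m)$ is the normalized area of a cap on the unit sphere of $\mathbb R^{m+1}$. This cap projects onto an $m$-dimensional ball of radius $(1+\sigma^2)^{-1/2}$. Consequently

$$
\mathbb P(g>\sigma\chi_m)\ge\frac{\Gamma(\frac{m+1}2)}{2\sqrt\pi\,\Gamma(\frac m2+1)}(1+\sigma^2)^{-m/2}\ge\frac c{\sqrt k}(1+\sigma^2)^{-m/2}. \tag{6.1}
$$

Apply Lemma 2.6 to the uniform measure on unit vectors $\xi$ and to the polynomial $\langle\eta,\xi\rangle^2-\tau^2\|\eta\wedge\xi\|^2$. By (6.1),
$$\ell(k,\tau)\le Ck^{5/2}\Lambda^m\log(2\Lambda).$$

Take $n=4k^2$ in Lemma 4.4. The mean of $Y^2/(X^2+Y^2)$ is $1/(4k)$. So with probability at least $1/2$,
$$\frac{X^2}{X^2+Y^2}\ge1-\frac1{2k}\ge\Big(1+\frac1k\Big)^{-1}.$$
Use (6.1) with $\sigma^2=(1+1/k)\tau^2$, for which $(1+\sigma^2)^{m/2}\le2\Lambda^m$. The hypothesis of Lemma 4.4 then holds with $p=ck^{-1/2}\Lambda^{-m}$, and so
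$$\mu(4k^2,k,\kappa)\le Ck^{7/2}\Lambda^m\log(2\Lambda).$$
Theorem 4.2 finishes the proof. ∎

**Corollary 6.3.** *Let $\mathbb F=\mathbb R$, and fix $\kappa>1$ and $\lambda>2$. As $N\to\infty$, the largest $k$ with $\mu(N,k,\kappa)\le\lambda N$ is*
$$
\frac{\log N}{\log\Lambda}+O_{\kappa,\lambda}(\log\log N).
$$

*Proof.* Any such $k$ satisfies $\Lambda^{k-1}\le\lambda N$. Conversely, for
$$k=\Big\lfloor\frac{\log N-5\log\log N}{\log\Lambda}\Big\rfloor,$$
Theorem 6.2 gives $\mu(N,k,\kappa)\le2N+o(N)$. ∎

Our bounds do not determine the tolerance when $M$ is very close to $2\beta N$. The first open case is the following.

**Problem 6.4.** In the real case, does $K(N,2,2N-1)$ remain bounded as $N\to\infty$? By Theorem 6.1, $K(N,2,2N+j)\ge cj$ for all $N\ge3$ and $j\ge C$.
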